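# A short proof of the dominance classification of closest assignment constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Espejo, Marín and Rodríguez-Chía (2012) determined which of ten families of closest assignment constraints dominate which others in the linear relaxation of a discrete location model. We give a shorter proof of their classification that can be checked entirely by hand. Ties are allowed, provided that the Rojeski–ReVelle constraints are taken in their form for ties. After one substitution, each dominance takes a line or two. All non-dominances follow from seven explicit fractional solutions on four or five collinear sites. For six of them, only the opening variables and the allocation of one client have to be specified.

*Keywords:* Discrete location; Integer programming; Closest assignment; Dominance

## 1. Introduction

Let $A=\{1,\dots,n\}$ be a set of sites, each being both a client and a candidate plant. Let $d_{ij}\ge0$ be the distance from $i$ to $j$, and let $p$, with $2\le p\le n$, be the number of plants to open. Location models commonly use a variable $y_j$ for opening plant $j$ and a variable $x_{ij}$ for allocating client $i$ to it. Their linear relaxations contain the constraints

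$$\sum_{j\in A}x_{ij}=1\qquad\forall i\in A,\tag{1}$$

$$0\le x_{ij}\le y_j\le1\qquad\forall i,j\in A,\tag{2}$$

$$\sum_{j\in A}y_j=p.\tag{3}$$

*Closest assignment constraints* (CAC) are further inequalities that, in integer solutions, send every client to a nearest open plant. Different families of CAC can give different relaxations. A family $\mathcal F$ *dominates* a family $\mathcal G$ if, in every instance, each solution of (1)–(3) that satisfies $\mathcal F$ also satisfies $\mathcal G$.

Gerrard and Church (1996) examined the earliest families, and García (2010) reviewed several of them in connection with client preferences. Espejo et al. (2012) introduced a new family and settled all the dominance relations among ten families. Bertsimas and Mišić (2019) later compared formulations of the analogous first-choice rule in product line design. Recent work still refers to Espejo et al. for the comparison of CAC (see Domínguez and Jaime-Alcántara, 2025), and we know of no other proof of the full classification.

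In that proof, the non-dominances rest on nine instances, each with its own distance and cost matrices. The separating points are optimal solutions of linear programs. Two are displayed, and the other seven must be recomputed by the reader.

Our purpose is to prove the same classification more simply. We first write the constraints as bounds on the opening variables in terms of allocations to nearby sites, which makes the dominances immediate. We then show that, without ties, any $y$ admits an allocation of each client satisfying all the families that treat clients separately. Counterexamples for these families can therefore be designed for a single client, with no costs and no optimization.

Section 2 lists the families. Section 3 states the classification and proves the dominances, and Section 4 proves that there are no others. Section 5 contains some conclusions.

## 2. Families of closest assignment constraints

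For $S\subseteq A$, write $x_i(S)=\sum_{a\in S}x_{ia}$ and $y(S)=\sum_{a\in S}y_a$. Put

$$\theta_{ij}=\{a:d_{ia}<d_{ij}\},\qquad B_{ij}=\{a:d_{ia}\le d_{ij}\},\qquad t_{ij}=|\theta_{ij}|,\qquad q_{ij}=\min\{p,t_{ij}\}.$$

Table 1 gives nine of the families in chronological order. Every constraint is imposed for all $i,j\in A$.

**Table 1.** Families of CAC.

| Name | Origin | Constraint |
|---|---|---|
| $\mathcal{RR}$ | Rojeski and ReVelle (1970) | $x_i(B_{ij}\setminus\theta_{ij})+y(\theta_{ij})\ge y_j$ |
| $\mathcal{WF}$ | Wagner and Falkson (1975) | $x_i(A\setminus B_{ij})+y_j\le1$ |
| $\mathcal{CC}$ | Church and Cohon (1976) | $x_i(B_{ij})\ge y_j$ |
| $\mathcal{DK}$ | Dobson and Karmarkar (1987) | $x_{ia}+y_j\le1\quad\forall a\notin B_{ij}$ |
| $\mathcal{CGLM}$ | Cánovas et al. (2007) | $x_i(A\setminus B_{ij})+x_k(B_{ij}\setminus B_{kj})+y_j\le1\quad\forall k\in A$ |
| $\mathcal{BLMN}$ | Belotti et al. (2007) | $p\,x_i(A\setminus B_{ij})\le y(A\setminus B_{ij})$ |
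| $\mathcal{BDTW}$ | Berman et al. (2009) | $\sum_a d_{ia}x_{ia}+(L-d_{ij})y_j\le L$ |
| $\mathcal M$ | Marín (2011) | $q_{ij}\,x_i(A\setminus\theta_{ij})+y(\theta_{ij})\le q_{ij}$ |
| $\mathcal M'$ | Variant of $\mathcal M$ without $p$ | $t_{ij}\,x_i(A\setminus\theta_{ij})+y(\theta_{ij})\le t_{ij}$ |

The tenth family is that of Espejo et al. (2012):

$$\sum_{a\in\theta_{ij}:\ t_{ij}-t_{ia}\le p}\bigl(t_{ia}+\min\{0,p-t_{ij}\}\bigr)x_{ia}+q_{ij}\,x_i(A\setminus\theta_{ij})+y(\theta_{ij})\le q_{ij}.\qquad(\mathcal{EMR})$$

The large constant in $\mathcal{BDTW}$ may be any $L\ge\max_i\sum_a d_{ia}$. This lower bound is the value suggested by Espejo et al.

A *tie* occurs when two sites are equally far from some client. The original constraints of Rojeski and ReVelle have $x_{ij}$ as their first term and are not valid with ties. Throughout, $\mathcal{RR}$ denotes the extension in Table 1, which Espejo et al. call $\mathcal{RR}_{\mathcal{EMR}}$. The two versions coincide when there are no ties.

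Outside $\mathcal{CGLM}$, each constraint involves only $y$ and one row of $x$. We call these nine families *single-client* families.

## 3. Dominance relations

The classification is described by the following diagram.

$$\begin{array}{ccccccc}
\mathcal{CGLM}&&&&&&\mathcal{EMR}\\
\downarrow&&&&&&\downarrow\\
\mathcal{WF}&\leftrightarrow&\mathcal{CC}&\rightarrow&\mathcal M'&\leftarrow&\mathcal M\\
\downarrow&&\downarrow&&&&\downarrow\\
\mathcal{DK}&&\mathcal{RR}&&&&\mathcal{BLMN}\\
\downarrow&&&&&&\\
\mathcal{BDTW}&&&&&&
\end{array}$$

We say that $\mathcal F$ *reaches* $\mathcal G$ if there is a directed path, possibly of length zero, from $\mathcal F$ to $\mathcal G$.

**Theorem 3.1** (classification of Espejo et al., 2012). *Let $\mathcal F$ and $\mathcal G$ be among the ten families of Section 2.*

1. *If $\mathcal F$ reaches $\mathcal G$, then $\mathcal F$ dominates $\mathcal G$, for arbitrary nonnegative distances, with or without ties.*
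2. *Otherwise, some solution of (1)–(3) satisfies $\mathcal F$ and violates $\mathcal G$, for every admissible $L$. The instance can be taken to consist of points on a line, without ties, with $n=4$ if $\mathcal F\ne\mathcal{EMR}$ and $n=5$ if $\mathcal F=\mathcal{EMR}$.*
3. *For the seven families other than $\mathcal{BLMN}$, $\mathcal M$ and $\mathcal{EMR}$, both statements remain true when (3) is dropped.*

**Proof of part 1.** Fix a client $i$, omit its index, and put $D=\sum_a d_ax_a$. We substitute $x(A\setminus S)=1-x(S)$ and, in $\mathcal{BLMN}$ only, $y(A\setminus S)=p-y(S)$. This turns $\mathcal{WF}$ into $\mathcal{CC}$, so these two are equivalent. It also gives

$$\begin{aligned}
\mathcal{BLMN}:\quad&y(B_j)\le p\,x(B_j),\\
\mathcal M':\quad&y(\theta_j)\le t_j\,x(\theta_j),\\
\mathcal M:\quad&y(\theta_j)\le\min\{p,t_j\}\,x(\theta_j),\\
\mathcal{EMR}:\quad&y(\theta_j)\le\sum_{a\in\theta_j}\min\{p,t_j-t_a\}\,x_a.
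\end{aligned}\tag{4}$$

For the last line, note that $\min\{0,p-t_j\}=q_j-t_j$. The coefficient of $x_a$ on the right is therefore $q_j-(t_a+q_j-t_j)=t_j-t_a$ if $t_j-t_a\le p$, and $q_j=p$ otherwise.

The remaining arrows are obtained as follows.

- $\mathcal{CGLM}\to\mathcal{WF}\to\mathcal{DK}$: delete nonnegative terms from the left-hand side.
- $\mathcal{CC}\to\mathcal{RR}$: use $x(\theta_j)\le y(\theta_j)$.
- $\mathcal{CC}\to\mathcal M'$: each of the $t_j$ sites $a\in\theta_j$ has $y_a\le x(B_a)\le x(\theta_j)$.
- $\mathcal{EMR}\to\mathcal M\to\mathcal M'$: use $\min\{p,t_j-t_a\}\le\min\{p,t_j\}\le t_j$.
- $\mathcal M\to\mathcal{BLMN}$: if $B_j=A$, the constraint reads $p\le p$. Otherwise $B_j=\theta_k$ for a nearest site $k$ outside $B_j$, and $\min\{p,t_k\}\le p$.
- $\mathcal{DK}\to\mathcal{BDTW}$: by (1), $\mathcal{DK}$ and the bound on $L$,
$$D-d_j=\sum_a(d_a-d_j)x_a\le\sum_{a\notin B_j}d_a(1-y_j)\le(L-d_j)(1-y_j),$$
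which rearranges to $\mathcal{BDTW}$. $\square$

The arguments for $\mathcal{WF}\leftrightarrow\mathcal{CC}$ and for the first two items are those of Espejo et al. The others are condensed forms of their computations. Observe that every arrow between single-client families has been proved for each client separately.

## 4. Absence of further dominance relations

### 4.1. Reduction to one client

In this section there are no ties. Fix a client and number the sites by increasing distance from it. Put $X_h=x_1+\dots+x_h$ and $Y_h=y_1+\dots+y_h$, with $X_h=Y_h=0$ for $h\le0$. For $1\le h\le n$, the constraints of this client read

$$\begin{aligned}
\mathcal{WF},\mathcal{CC}:\quad&y_h\le X_h,\\
\mathcal{RR}:\quad&y_h\le x_h+Y_{h-1},\\
\mathcal{DK}:\quad&x_a+y_h\le1\quad\forall a>h,\\
\mathcal{BDTW}:\quad&D\le d_hy_h+L(1-y_h),\\
\mathcal{BLMN}:\quad&Y_h\le pX_h.
\end{aligned}$$

For $1\le h\le n-1$, taking $j=h+1$ in (4) gives

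$$\begin{aligned}
\mathcal M':\quad&Y_h\le hX_h,\\
\mathcal M:\quad&Y_h\le\min\{p,h\}X_h,\\
\mathcal{EMR}:\quad&Y_h\le X_h+X_{h-1}+\dots+X_{h-p+1}.
\end{aligned}$$

Indeed, for $a\le h$ the variable $x_a$ occurs in exactly $\min\{p,h-a+1\}$ terms of the last sum. The constraints of these three families with $j=1$ are trivial.

Given $y\in[0,1]^n$ satisfying (3), define the client's *nearest-first row* by

$$X_h=\min\{1,Y_h\}.$$

This is the familiar cheapest allocation for fixed $y$ in the $p$-median relaxation, which underlies Benders methods for that problem (see, e.g., Duran-Mateluna et al., 2023).

**Proposition 4.1.** *In the absence of ties, the nearest-first row satisfies (1), (2) and the client's constraints in all nine single-client families.*

**Proof.** We have $X_n=1$ and $0\le X_h-X_{h-1}\le y_h$, so (1) and (2) hold. By Section 3, it suffices to check $\mathcal{CC}$ and $\mathcal{EMR}$. The former is $y_h\le\min\{1,Y_h\}$, which is clear.

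For the latter, consider the $p$ terms $X_{h-p+1},\dots,X_h$. If they all equal 1, their sum is $p\ge Y_h$. Otherwise, let $X_g$ be the last one below 1. Then $X_g=Y_g$, and the sum is at least $Y_g+(h-g)\ge Y_h$. $\square$

### 4.2. Seven solutions

Place sites $1,\dots,n$, where $n=4$ or $5$, at the first $n$ of the points

$$0,\quad1,\quad3,\quad9,\quad27$$

on the real line. These numbers are also the distances from client 1. There are no ties, since every site is closer to all the sites on its left than to any site on its right.

Each line of Table 2 specifies $y$ and the row $x$ of client 1. Give every other client its nearest-first row. The resulting solutions satisfy (1)–(3). By Proposition 4.1, a single-client family holds at such a solution exactly when it holds for client 1.

**Table 2.** Six of the separating solutions.

| | $p$ | $y$ | $x$ | Satisfies | Violates |
|---|---|---|---|---|---|
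| (a) | 2 | $\frac13(1,1,1,3)$ | $y/2$ | $\mathcal{DK},\mathcal{BLMN}$ | $\mathcal{RR},\mathcal M'$ |
| (b) | 3 | $\frac12(1,1,2,2)$ | $\frac12(1,0,0,1)$ | $\mathcal{RR}$ | $\mathcal{BDTW},\mathcal M'$ |
| (c) | 2 | $(0,1,1,0)$ | $y/2$ | $\mathcal M$ | $\mathcal{RR},\mathcal{BDTW},\mathcal{EMR}$ |
| (d) | 3 | $\frac13(1,1,3,2,2)$ | $\frac13(1,1,0,1,0)$ | $\mathcal{EMR}$ | $\mathcal{RR},\mathcal{BDTW}$ |
| (e) | 2 | $\frac23(1,1,1,0)$ | $\frac12(1,1,0,0)$ | $\mathcal{BDTW}$ | $\mathcal{DK}$ |
| (f) | 2 | $\frac13(1,1,1,3)$ | $\frac13(1,0,0,2)$ | $\mathcal{WF},\mathcal{CC}$ | $\mathcal{CGLM}$ |

The vectors in (c) and (d) are taken from single rows of Examples 5.1 and 4.1 of Espejo et al. (2012), with a closed site added in (c).

We verify every entry. Note that when $y_h=1$, constraint $\mathcal{BDTW}$ reads $D\le d_h$, whatever the value of $L$.

**(a)** We have $Y_h=2X_h$, and $x_a+y_h\le\frac12+\frac13$ for $a>h$. At $h=1$, both $\mathcal{RR}$ and $\mathcal M'$ require $y_1\le x_1$, which fails.

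**(b)** $\mathcal{RR}$ is an equality for $h\le3$ and holds for $h=4$ because $Y_3=2$. At $h=3$, we have $D=\frac92>3$ and $Y_3=2>\frac32=3X_3$.

**(c)** $\mathcal M$ holds because $Y_1=0$ and $Y_h=2X_h$. At $h=2$, both $\mathcal{RR}$ and $\mathcal{EMR}$ read $1\le\frac12$, and $D=2>1$.

**(d)** For $h=1,\dots,4$, the left and right sides of $\mathcal{EMR}$ are $\frac13(1,2,5,7)$ and $\frac13(1,3,5,7)$. At $h=3$, $\mathcal{RR}$ reads $1\le\frac23$, and $D=\frac{10}3>3$.

**(e)** For all $h$, we have $D=\frac12\le L/3\le L(1-y_h)$. However, $x_2+y_1=\frac76$.

**(f)** Here $y_h=X_h$ for all $h$. Client 3 ranks the sites $3,2,1,4$, so its nearest-first row has $x_{31}=\frac13$. The left side of $\mathcal{CGLM}$ for $(i,j,k)=(1,2,3)$ is $x_{13}+x_{14}+x_{31}+y_2=\frac43$.

The seventh solution exploits the fact that $\mathcal{CGLM}$ does not involve $p$.

**(g)** Take $n=4$ and consider two integer solutions of (1)–(2). In $U$, every site is open and serves itself. In $V$, only site 4 is open and it serves every client.

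Both satisfy $\mathcal{CGLM}$. Its two $x$-terms vanish at $U$, and they vanish at $V$ when $j=4$. At $V$ with $j\ne4$, we have $y_j=0$, and site 4 lies in at most one of the disjoint sets $A\setminus B_{ij}$ and $B_{ij}\setminus B_{kj}$.

Hence $\frac13U+\frac23V$ satisfies (1), (2) and $\mathcal{CGLM}$. Its vector $y$ and its first row are those of (f), so it satisfies (3) with $p=2$. It violates $\mathcal{BLMN}$, since $Y_3=1>\frac23=2X_3$.

### 4.3. Completion of the proof

**Proof of parts 2 and 3 of Theorem 3.1.** Call $\mathcal{RR}$, $\mathcal{BDTW}$, $\mathcal M'$ and $\mathcal{BLMN}$ the *terminal* families. In Table 3, a dot means that the family of the row reaches that of the column. A letter names a solution that satisfies the former and violates the latter, by Section 4.2 and part 1.

**Table 3.** Comparison with the terminal families.

| | $\mathcal{RR}$ | $\mathcal{BDTW}$ | $\mathcal M'$ | $\mathcal{BLMN}$ |
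|---|---|---|---|---|
| $\mathcal{CGLM},\mathcal{WF},\mathcal{CC}$ | • | • | • | g |
| $\mathcal{DK},\mathcal{BDTW}$ | a | • | a | g |
| $\mathcal{RR}$ | • | b | b | g |
| $\mathcal{EMR}$ | d | d | • | • |
| $\mathcal M$ | c | c | • | • |
| $\mathcal M'$ | c | c | • | g |
| $\mathcal{BLMN}$ | c | c | a | • |

Suppose that $\mathcal F$ does not reach $\mathcal G$. If $\mathcal G$ reaches a terminal family that $\mathcal F$ does not, Table 3 gives a solution satisfying $\mathcal F$ and violating that terminal family. By part 1, this solution also violates $\mathcal G$.

Otherwise, every dot of $\mathcal G$ is a dot of $\mathcal F$. Comparing Table 3 with the diagram leaves only three cases:

- $\mathcal F\in\{\mathcal{WF},\mathcal{CC}\}$ and $\mathcal G=\mathcal{CGLM}$, settled by (f);
- $\mathcal F=\mathcal{BDTW}$ and $\mathcal G=\mathcal{DK}$, settled by (e);
- $\mathcal F=\mathcal M$ and $\mathcal G=\mathcal{EMR}$, settled by (c).

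Only (d) has five sites, and it is used exactly when $\mathcal F=\mathcal{EMR}$. This proves part 2.

For part 3, the proof of part 1 used (3) only to treat $\mathcal{BLMN}$, and the seven solutions remain feasible when (3) is dropped. $\square$

## 5. Conclusions

We have reproved the dominance classification of Espejo et al. (2012), including its versions for tied distances and for a free number of plants. In particular, $\mathcal{CGLM}$ and $\mathcal{EMR}$ are the only families among the ten that no other dominates. The counterexamples are metric and meet the same size bounds as the original ones. The other results of that paper, such as those on relaxing integrality, are separate from the classification and have not been treated here.

The simplification has two main sources. The forms (4) turn the comparison of $\mathcal{EMR}$, $\mathcal M$, $\mathcal M'$ and $\mathcal{BLMN}$ into a comparison of coefficients. Proposition 4.1 replaces full allocation matrices, previously obtained by linear programming, with single rows that can be checked directly.
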